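\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf Matrix Dyson Equation for Stationary Random Matrices without Correlation Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
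We consider Hermitian $N\times N$ matrices whose entries above the diagonal come from an arbitrary stationary ergodic field on $\Z^2$ with finite variance. We show that, at a fixed spectral parameter, normalized traces of the resolvent are almost surely approximated by the solution of the Matrix Dyson Equation whose mean and covariance are conditioned on the zero entropy (Pinsker) factor. The approximation is uniform over any $e^{o(N^2)}$ choices of bounded entrywise weights, additive deformations and bounded test matrices. In this uniform sense the ordinary, unconditioned equation holds for all centered observables if and only if the system has completely positive entropy. For real fields with weakly mixing coordinate shifts we also prove that almost surely every limit point $\mu$ of the empirical distribution satisfies the sharp bound $\iint\log|s-t|\,\mu(\dd s)\mu(\dd t)\ge\log\Delta-\frac14$, where $\Delta$ is the error of predicting an entry from its lexicographic past.
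\end{abstract}

\section{Introduction}

The empirical eigenvalue distribution of a large Hermitian matrix with independent entries is determined, under mild assumptions, by the means and variances of the entries. For a matrix $H$ with dependent entries the expected description is the Matrix Dyson Equation (MDE)
\begin{equation}\label{eq:MDE}
-M(z)^{-1}=z-A+\cS(M(z)),\qquad z\in\mathbb{H}=\{\im z>0\},
\end{equation}
where $A=\E H$ and $\cS(R)=\E(H-A)R(H-A)$. It has exactly one solution with $\im M(z)>0$ \cite{HRS}, and this solution should approximate the resolvent of $H$. That is known for dependence of finite range \cite{AZ} and under quantitative decay of correlations \cite{AEK,EKS}. Dubova \cite{Dub} proved the global law by the moment method, assuming that the cumulants of all orders decay exponentially along minimal spanning trees.

If the entries form a stationary field, rates of decay are not always needed. Banna, Merlev\`ede and Peligrad \cite{BMP} showed that the spectrum is determined by the covariance for square integrable functions of an i.i.d.\ field, and the limit was identified in \cite{PP}. The same principle holds for martingale difference fields \cite{MPP} and under projective conditions that cover strongly mixing fields \cite{MP}. See also \cite{Low} for matrices with ergodic diagonals and \cite{BDM} for a recent comparison of whole spectra. On the other hand, the principle fails for random Toeplitz matrices \cite{BDJ}, and matrices generated by skew-shifts may or may not follow it \cite{ALY}. It can fail even for pairwise independent entries (Example \ref{exm:chirp}). This leaves two questions. Which property of the field is responsible for MDE, and what is true for a field that lacks it?

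In this paper we answer both in terms of entropy. Every ergodic system has a largest factor of zero entropy, its Pinsker factor. In the first part of the paper we prove that MDE holds for \emph{every} stationary ergodic field of finite variance, once $A$ and $\cS$ are computed conditionally on this factor (Theorem \ref{thm:main}). Thus every failure of (\ref{eq:MDE}) for such a field comes from its zero entropy part. The statement is almost sure, and it survives any reweighting and deformation of the matrix that is chosen, after seeing the matrix, from a list of $e^{o(N^2)}$ candidates. In this form it has a converse: the ordinary MDE holds for all centered observables exactly when the Pinsker factor is trivial (Theorem \ref{thm:converse}). One can view this as a random matrix counterpart of the disjointness of completely positive entropy from zero entropy \cite{Fur}.

In the second part we assume that the two coordinate shifts are weakly mixing. Then the conditioning can be removed from $\cS$, so that the matrix behaves like its zero entropy part plus an independent Gaussian matrix (Theorem \ref{thm:mixing}). For real fields we deduce a sharp lower bound on the logarithmic energy of the spectrum in terms of the prediction error (Theorem \ref{thm:energy}). It applies even when the empirical distribution has no limit.

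The closest earlier work is \cite{MPP,MP}. We take from it the plan of approximating the field by martingale differences and replacing these by Gaussians, and our global law for undeformed fields of completely positive entropy is close in spirit to \cite{MP}. To our knowledge the theorem for arbitrary fields, its uniformity, the converse and the energy bound are new. The martingale structure comes from Kami\'nski's invariant partitions \cite{Kam}. Replacing rows through their quadratic forms combines ideas of \cite{Cha} and \cite{BZ}, and the passage from expectations to large deviations follows Marton \cite{Mar}. All our results are global and give no rate of convergence. They do not contain the theorem of \cite{Dub}, which needs no stationarity.

\section{Main results}

\subsection{Pinsker algebra of the field}

Let $(T^v)_{v\in\Z^2}$ be a measure preserving action on a standard probability space $(\Omega,\cF,\P)$. For a complex function $f$ on $\Omega$ put $f_v=f\circ T^v$. Throughout the paper we assume:
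\begin{enumerate}
\item[(A)] The action is ergodic and $\E|f|^2<\infty$.
\end{enumerate}
Every stationary ergodic field of finite variance has the form $(f_v)$.

Write $[N]=\{1,\dots,N\}$ and let $\Ent$ denote Shannon entropy. The entropy of a finite partition $\alpha$ is
\[
h(\alpha)=\lim_{N\to\infty}N^{-2}\Ent\Big(\bigvee_{v\in[N]^2}T^{-v}\alpha\Big).
\]
The \emph{Pinsker algebra} $\Pi$ is the invariant $\sigma$-algebra with the property that $h(\alpha)=0$ exactly when $\alpha$ is $\Pi$-measurable \cite{Con}. The action has \emph{completely positive entropy} if $\Pi$ is trivial. This holds for all factors of i.i.d.\ fields. It also holds for all finite-valued stationary fields with trivial tail, in particular for translation invariant extremal Gibbs states \cite{Con,dHS}. The second class is not contained in the first, even among Markov random fields \cite{Hof}. We decompose
\[
f=f^\Pi+f^\circ,\qquad f^\Pi=\E[f\mid\Pi].
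\]

\subsection{MDE conditioned on the Pinsker algebra}

For an $N\times N$ matrix $R$ we write $\langle R\rangle=\frac1N\Tr R$ and $\|R\|_2=\langle R^*R\rangle^{1/2}$, and $\|R\|$ is the operator norm. The solution of (\ref{eq:MDE}) is denoted by $M(z;A,\cS)$, and $\eta=\im z$.

A \emph{weight} is an array $\sigma=(\sigma_{xy})_{1\le x<y\le N}$ of complex numbers with $|\sigma_{xy}|\le1$. For an array $a=(a_v)$ let $H_\sigma(a)$ be the Hermitian matrix with zero diagonal and
\[
H_\sigma(a)_{xy}=N^{-1/2}\sigma_{xy}\,a_{(x,y)},\qquad 1\le x<y\le N.
\]
We write $H_\sigma(f)$ for the array $(f_v)$ and omit $\sigma$ when $\sigma\equiv1$. Weights allow variance profiles and band matrices of proportional width. The choice $\sigma_{xy}=\mathbf 1(x\le p<y)$ gives the singular values of a rectangular window of the field.

A \emph{datum} is a triple $(\sigma,D,B)$, where $\sigma$ is a weight, $D$ is any Hermitian matrix and $\|B\|\le1$. A deterministic sequence of finite sets $\cD_N$ of data is \emph{subexponential} if $\log|\cD_N|=o(N^2)$. For a given datum put
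\begin{gather*}
G(z)=(D+H_\sigma(f)-z)^{-1},\qquad
\cS^\Pi_\sigma(R)=\E\big[H_\sigma(f^\circ)RH_\sigma(f^\circ)\mid\Pi\big],\\
M^\Pi(z)=M\big(z;\,D+H_\sigma(f^\Pi),\,\cS^\Pi_\sigma\big).
\end{gather*}

\begin{thm}\label{thm:main}
Assume (A) and let $\cD_N$ be subexponential. Then almost surely, for all $z\in\mathbb H$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\ \max_{(\sigma,D,B)\in\cD_N}\big|\big\langle B\big(G(z)-M^\Pi(z)\big)\big\rangle\big|=0 .
\end{equation}
\end{thm}

The single datum $(1,0,I)$ gives the global law for $H(f)$. A subexponential family may contain, for instance, all $N!$ conjugates of a given deformation by permutation matrices. The bound $o(N^2)$ cannot be replaced by $O(N^2)$, since for i.i.d.\ signs the family could then contain $D=-H(f)$.

Let $\E f=0$. We say that $f$ \emph{obeys the ordinary MDE uniformly} if (\ref{eq:main}) holds almost surely, for every subexponential sequence, with $M^\Pi(z)$ replaced by $M(z;D,\cS_\sigma)$, where $\cS_\sigma(R)=\E H_\sigma(f)RH_\sigma(f)$.

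\begin{thm}\label{thm:converse}
Assume (A) and $\E f=0$. If $f$ obeys the ordinary MDE uniformly, then $f^\Pi=0$. Consequently, all centered square integrable functions obey the ordinary MDE uniformly if and only if the action has completely positive entropy.
\end{thm}

The next example shows that the zero entropy part cannot be described by its covariance, even without weights and deformations.

\begin{exm}\label{exm:chirp}
Let $\alpha$ be irrational with $|\alpha-p/q|\le q^{-5}$ for infinitely many reduced fractions $p/q$. On $(\mathbb R/\Z)^3$ with Haar measure consider the ergodic action
\[
T^{(x,y)}(b_1,b_2,b_3)=(b_1+\alpha y,\ b_2+\alpha x,\ b_3+b_1x+b_2y+\alpha xy)
\]
and $f=e^{2\pi\ii b_3}$. The entries are pairwise independent, so the ordinary MDE predicts the semicircle law.

For $N=q^2$ the array $(f_v)_{v\in[N]^2}$ is entrywise within $O(1/q)$ of an array of rank $q$. Cut $[N]$ into $L$ equal intervals. Then $H(f)$ is a matrix of rank at most $2Lq$ plus a matrix with $\|\cdot\|_2=O(L^{-1/2}+q^{-1})$. So the empirical distribution tends to $\delta_0$ along this sequence. For $N=2q$ the block $x\le q<y$ of $H(f)$ is within $o(1)$ of $2^{-1/2}$ times a unitary matrix. So at least half of the eigenvalues have modulus at least $2^{-1/2}-o(1)$. Hence the empirical distribution has no limit.
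\end{exm}

\subsection{Random matrices with weakly mixing entries}

We now add an assumption which holds for every mixing action, and in particular under completely positive entropy.
\begin{enumerate}
\item[(B)] The transformations $T^{(1,0)}$ and $T^{(0,1)}$ are weakly mixing.
\end{enumerate}

Let $\mathbb T=\mathbb R/2\pi\Z$ carry normalized Haar measure. We will see in Lemma \ref{lem:decomp} that $f^\circ$ always has a spectral density $\varphi\in L^1(\mathbb T^2)$, that is, $\E f^\circ_v\overline{f^\circ}=\int e^{\ii v\cdot\theta}\varphi(\theta)\,\dd\theta$. On $\mathfrak X=[0,1]\times\mathbb T$ define the symmetric kernel
\[
\Phi\big((s,\theta),(s',\theta')\big)=
\begin{cases}\varphi(\theta,-\theta'),& s<s',\\ \varphi(\theta',-\theta),& s>s',\end{cases}
\]
and let $S$ be the integral operator with this kernel. Let $L^{(N)}$ be the empirical distribution of the eigenvalues of $H(f)$.

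\begin{thm}\label{thm:mixing}
Assume (A) and (B).
\begin{enumerate}
\item[(i)] For data with $\sigma\equiv1$, Theorem \ref{thm:main} remains true with $\cS^\Pi_\sigma$ replaced by the deterministic operator $\cS^\circ(R)=\E H(f^\circ)RH(f^\circ)$.
\item[(ii)] If also $f^\Pi=0$, then almost surely $L^{(N)}$ converges weakly to the probability measure $\mu$ determined by
\[
\int\frac{\mu(\dd t)}{t-\ii\eta}=\ii\int_{\mathfrak X}\mathsf v_\eta,\qquad\eta>0,
\]
where $\mathsf v_\eta$ is the unique positive solution of $1/\mathsf v=\eta+S\mathsf v$.
\end{enumerate}
\end{thm}

Part (ii) applies to every centered field of finite variance with completely positive entropy. When $f^\Pi\neq0$ we can still say something about every limit point. Let $\prec$ be the lexicographic order on $\Z^2$, let $\mathcal P$ be generated by $\{f_v\mid v\prec0\}$, and define the \emph{prediction error}
\[
\Delta=\big(\E\,|f-\E[f\mid\mathcal P]|^2\big)^{1/2}.
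\]

\begin{thm}\label{thm:energy}
Assume (A) and (B), and let $f$ be real. Then almost surely the sequence $L^{(N)}$ is tight and each of its limit points $\mu$ satisfies
\begin{equation}\label{eq:energy}
\iint\log|s-t|\,\mu(\dd s)\mu(\dd t)\ \ge\ \log\Delta-\frac14 .
\end{equation}
\end{thm}

Equality holds for i.i.d.\ entries, where $\mu$ is the semicircle law of variance $\Delta^2$. If $f$ takes finitely many values, then $\Delta>0$ exactly when the field has positive entropy. For such fields, under (B), positive entropy therefore excludes atoms in every limit point, and all eigenvalue multiplicities are $o(N)$. For a field of signs with entropy $h$ bits per site we have $\Delta\ge h$, because the binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. The right side of (\ref{eq:energy}) is then at least $\log h-\frac14$.

\section{Solution of MDE}

We write $|v|$ for the maximum norm on $\Z^2$. We often use the bounds
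\begin{gather}
\|H_\sigma(a)\|_2^2\le\frac2{N^2}\sum_{v\in[N]^2}|a_v|^2,\label{eq:HS}\\
\big|\big\langle B\big((K-z)^{-1}-(K'-z)^{-1}\big)\big\rangle\big|\le\eta^{-2}\|K-K'\|_2\label{eq:res}
\end{gather}
for Hermitian $K,K'$ and $\|B\|\le1$.

\subsection{Dependence of the solution on the covariance}

Let $\cS(R)=\sum_jA_jRA_j$ with Hermitian $A_j$, and let $(s_j)$ be free standard semicircular elements with trace $\tau$. It is standard (see \cite{HRS,BBvH}) that
\begin{equation}\label{eq:free}
M(z;A,\cS)=(\mathrm{id}\otimes\tau)\Big(A\otimes1+\sum_jA_j\otimes s_j-z\Big)^{-1}.
\end{equation}
In particular $M$ is analytic in $z$ and $\|M\|\le\eta^{-1}$.

\begin{lem}\label{lem:cont}
Let $Y,Y'$ be square integrable random Hermitian matrices on one probability space, and put $\cS(R)=\E YRY$, $\cS'(R)=\E Y'RY'$. For every Hermitian $A$,
\[
\|M(z;A,\cS)-M(z;A,\cS')\|_2\le\eta^{-2}\big(\E\|Y-Y'\|_2^2\big)^{1/2}.
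\]
\end{lem}

\begin{proof}
Take an orthonormal basis $(\zeta_j)$ of the real span of the real and imaginary parts of all entries of $Y$ and $Y'$. Then $Y=\sum\zeta_jA_j$ and $Y'=\sum\zeta_jA_j'$ with Hermitian coefficients. The squared $L^2$ norm of $\sum(A_j-A_j')\otimes s_j$ equals $\sum\|A_j-A_j'\|_2^2=\E\|Y-Y'\|_2^2$. Now use (\ref{eq:free}), the resolvent identity and the fact that $\mathrm{id}\otimes\tau$ is a contraction in $L^2$.
\end{proof}

\begin{lem}\label{lem:stab}
Let $\cS_N,\cS_N'$ be operators of the above form with $\|\cS_N(R)\|_2\le C\|R\|_2$ and $\sup_{\|R\|\le1}\|\cS_N(R)-\cS_N'(R)\|_2\to0$. Then for every $z\in\mathbb H$
\[
\sup_{A=A^*,\ \|B\|\le1}\big|\big\langle B\big(M(z;A,\cS_N)-M(z;A,\cS'_N)\big)\big\rangle\big|\to0 .
\]
\end{lem}

\begin{proof}
The two solutions satisfy $M-M'=M(\cS_N(M)-\cS_N'(M'))M'$. Hence $\|M-M'\|_2\le C\eta^{-2}\|M-M'\|_2+o(1)$ uniformly in $A$, which proves the claim for $\eta^2>2C$. For any sequence $A_N,B_N$ the functions $\langle B_N(M-M')\rangle$ are analytic and bounded by $2/\eta$. Vitali's theorem extends their convergence to $\mathbb H$.
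\end{proof}

\subsection{Local covariances}

A centered array $a$ has \emph{$(r,c)$-local covariance} if $\E|a_v|^2\le c^2$ and $\E a_v\overline{a_{v'}}=\E a_va_{v'}=0$ for $|v-v'|>2r$. In this subsection $C$ depends only on $r$ and $c$.

For such an array and $\cS(R)=\E H(a)RH(a)$, sort the products $H_{xy}H_{y'x'}$ by the sides of the diagonal on which the two entries lie. This gives
\begin{equation}\label{eq:direct}
\begin{split}
\cS(R)_{xx'}={}&\frac1N\sum_{y>x,\ y'>x'}\E\big[a_{(x,y)}\overline{a_{(x',y')}}\big]R_{yy'}\\
&+\frac1N\sum_{y<x,\ y'<x'}\E\big[\overline{a_{(y,x)}}a_{(y',x')}\big]R_{yy'}+\mathcal E(R)_{xx'}.
\end{split}
\end{equation}
The remainder contains only terms with $|y-x'|\le2r$ and $|y'-x|\le2r$, so $\|\mathcal E(R)\|_2\le CN^{-1}\|R\|_2$. The two sums vanish for $|x-x'|>2r$ and are bounded by $C\|R\|_2$. Hence $\|\cS(R)\|_2\le C\|R\|_2$.

\begin{lem}\label{lem:gauss}
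Let $\gamma$ be an array with jointly Gaussian real and imaginary parts and $(r,c)$-local covariance. Put $\cS(R)=\E H_\sigma(\gamma)RH_\sigma(\gamma)$. For all $\sigma$ and $D$,
\[
\big\|\E(D+H_\sigma(\gamma)-z)^{-1}-M(z;D,\cS)\big\|\le CN^{-1}\eta^{-5}.
\]
\end{lem}

\begin{proof}
Let $\Gamma$ be a centered Gaussian Hermitian matrix, and let $\nu^2$ be the norm of the covariance matrix of its $N^2$ entries. By \cite[Theorem 2.8]{BBvH}, the expected resolvent of $D+\Gamma$ differs from (\ref{eq:free}) by at most $\nu^2\|\E\Gamma^2\|\eta^{-5}$ in norm. For $\Gamma=H_\sigma(\gamma)$ locality gives $\nu^2\le C/N$, and $\|\E\Gamma^2\|\le N\nu^2\le C$.
\end{proof}

\subsection{Explicit form of the solution for a stationary covariance}

For a bounded nonnegative symmetric kernel the equation $-1/m=z+Sm$ has a unique bounded solution with $\im m>0$. Its values are Stieltjes transforms of probability measures supported in a fixed interval, and $m(\ii\eta)$ is purely imaginary \cite[Theorem 2.1]{QVE}. We need integrable kernels.

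\begin{lem}\label{lem:vector}
For every nonnegative symmetric $\Phi\in L^1(\mathfrak X^2)$ and $\eta>0$ the equation $1/\mathsf v=\eta+S\mathsf v$ has a unique positive solution. The solutions for two kernels satisfy $\|\mathsf v-\mathsf v'\|_{L^1}\le\eta^{-3}\|\Phi-\Phi'\|_{L^1}$.
\end{lem}

\begin{proof}
Positive solutions are bounded by $1/\eta$. Subtract the equations $1=\eta\mathsf v+\mathsf vS\mathsf v$ and $1=\eta\mathsf v'+\mathsf v'S'\mathsf v'$, multiply by $\chi=\operatorname{sgn}(\mathsf v-\mathsf v')$ and integrate. By symmetry of $\Phi$,
\[
\eta\|\mathsf v-\mathsf v'\|_{L^1}+\iint\Phi(p,q)\,\frac{\chi_p+\chi_q}2\,(\mathsf v_p\mathsf v_q-\mathsf v'_p\mathsf v'_q)\,\dd p\,\dd q\le\eta^{-2}\|\Phi-\Phi'\|_{L^1}.
\]
The integrand is nonnegative. This proves the inequality and uniqueness. For existence approximate $\Phi$ by bounded kernels. The solutions converge boundedly in $L^1$, and the equation passes to the limit.
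\end{proof}

\begin{lem}\label{lem:symbol}
Let $a$ be a stationary field with local covariance, let $\varphi$ be its spectral density, and put $\cS(R)=\E H(a)RH(a)$. Then $\langle M(\ii\eta;0,\cS)\rangle\to\ii\int\mathsf v_\eta$ for all $\eta>0$.
\end{lem}

\begin{proof}
By \cite[Theorem 2.1]{Dub}, for large $|z|$ we have $M=-\sum_kC_kz^{-2k-1}$, where $C_k$ is a sum over rooted ordered trees with $k$ edges and satisfies
\[
C_0=I,\qquad C_k=\sum_{j<k}C_{k-1-j}\,\cS(C_j).
\]
Since $\cS$ preserves positivity and $\|\cS(I)\|\le C$, we have $\|C_k\|\le(4C)^k$. In the same way $m=-\sum_kc_kz^{-2k-1}$ with $c_0=1$ and $c_k=\sum_{j<k}c_{k-1-j}Sc_j$.

Consider functions $b(s,\theta)$ that are trigonometric polynomials in $\theta$ with coefficients continuous in $s$, and put $\Op(b)_{xx'}=\int b(x/N,\theta)e^{\ii(x-x')\theta}\dd\theta$. This class is preserved by products and by $S$, because $\varphi$ is a trigonometric polynomial. Up to errors that vanish in $\|\cdot\|_2$ we have $\Op(b)\Op(b')=\Op(bb')$ and $\cS(\Op(b))=\Op(Sb)$. For the second relation, note that the two sums in (\ref{eq:direct}) are Riemann sums for the parts $s'>s$ and $s'<s$ of $Sb$. By induction $\|C_k-\Op(c_k)\|_2\to0$, so $\langle C_k\rangle\to\int c_k$. Thus $\langle M\rangle\to\int m$ for large $|z|$, and by Vitali's theorem on all of $\mathbb H$.
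\end{proof}

\section{Convergence of the resolvent}

\subsection{Notation}

Let $(\cG_t)_{t\in\Z^2}$ be a filtration that increases in the lexicographic order, and put $t^-=t-(0,1)$. We call $g=(g_v)_{v\in[N]^2}$ an \emph{$(r,c)$-array} if
\[
g_v=\sum_{|t-v|\le r}\delta_{v,t},\qquad|\delta_{v,t}|\le c,
\]
where each increment $\delta_{v,t}$ is $\cG_t$-measurable and $\E[\delta_{v,t}\mid\cG_{t^-}]=0$. Increments with different time indices $t$ are orthogonal.

Until the end of the proof of Proposition \ref{prp:LD} we work in the following setting, which involves no stationarity.
\begin{itemize}
\item $g$ is an $(r,c)$-array.
\item $\gamma$ is a Gaussian array with $(r,c)$-local covariance, independent of the filtration.
\item For each $u\in\Z^2$ with $|u|\le2r$, $q^u$ is an $(\ell,c')$-array, where $\ell\ge r$.
\end{itemize}
For $v,v+u\in[N]^2$ put
\[
e^u_v=g_v\overline{g_{v+u}}-\E\gamma_v\overline{\gamma_{v+u}}-q^u_v,\qquad\mathsf e=\frac1{N^2}\sum_{u,v}|e^u_v| .
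\]
For a datum $(\sigma,D,B)$ and $\cS(R)=\E H_\sigma(\gamma)RH_\sigma(\gamma)$ let
\[
F(g)=\big\langle B\big((D+H_\sigma(g)-z)^{-1}-M(z;D,\cS)\big)\big\rangle .
\]
Theorem \ref{thm:main} will follow from a large deviation bound for $F(g)$.

\begin{prp}\label{prp:LD}
For all $z\in\mathbb H$, $\varepsilon>0$, $r$ and $c$ there is $\varepsilon_1>0$ with the following property. For all $\ell$ and $c'$ there are $\beta>0$ and $N_0$, depending only on the listed parameters, such that for $N\ge N_0$ and every datum
\[
\P\big(\mathsf e\le\varepsilon_1,\ |F(g)|>\varepsilon\big)\le4e^{-\beta N^2}.
\]
\end{prp}

It is essential that $\varepsilon_1$ does not depend on $\ell$. Fix an integer $n>2\ell$. Below, $C_1$ denotes constants that depend only on $z,r,c$, while $C_2$ may also depend on $\ell,c',n$. The trace norm is written $\|\cdot\|_{\mathrm{tr}}$.

For $1\le k\le N/n$ let $I_k=\{(k-1)n+1,\dots,kn\}$, and let $I_k^\circ$ be $I_k$ without its first $\ell$ and last $\ell$ elements. Call a weight \emph{separated} if $\sigma_{xy}=0$ whenever $x\notin\bigcup_kI_k^\circ$. We also set $\sigma_{xy}=0$ for $y\le x$. Let $Y_k$ be the $n\times N$ matrix $(N^{-1/2}\sigma_{xy}g_{(x,y)})_{x\in I_k,\,y\in[N]}$, and define $\Gamma_k$ in the same way from $\gamma$. Let $J_k$ be the $N\times n$ matrix of the inclusion of the coordinates $I_k$, and put
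\[
U_k=(J_k\ \ Y_k^*),\qquad V_k=(J_k\ \ \Gamma_k^*),\qquad\Theta=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.
\]
For a separated weight
\[
H_\sigma(g)=\sum_kU_k\Theta U_k^*,\qquad H_\sigma(\gamma)=\sum_kV_k\Theta V_k^*,
\]
and the $\Gamma_k$ are independent. If $v\in I_k^\circ\times[N]$, all increments of $g_v$ and $q_v^u$ have time indices $t$ with $t_1\in I_k$. Let $\cG^{(k)}$ be generated by the $\cG_t$ with $t_1\le(k-1)n$ and by the $\Gamma_j$ with $j\ne k$. Then $Y_1,\dots,Y_{k-1}$ are $\cG^{(k)}$-measurable.

\subsection{Estimates on quadratic forms and expectations}

\begin{lem}\label{lem:forms}
Let $\sigma$ be separated and let $R$ be a $\cG^{(k)}$-measurable matrix with $\|R\|\le1$. Then
\begin{equation}\label{eq:forms}
\E\big\|U_k^*RU_k-V_k^*RV_k\big\|_{\mathrm{tr}}\le\frac1N\sum_u\sum_{v\in I_k\times[N]}\E|e^u_v|+C_2N^{-1/2}.
\end{equation}
Moreover, $\P(\|U_k\|+\|V_k\|>C_1)\le C_2N^{-1/2}$.
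\end{lem}

\begin{proof}
Condition on $\cG^{(k)}$, so that $R$ is fixed. The upper left blocks in (\ref{eq:forms}) cancel. The rows and columns of $R$ have Euclidean norm at most $1$. By orthogonality of the increments and locality of the covariance of $\gamma$, each entry of $Y_kRJ_k$, $J_k^*RY_k^*$, $\Gamma_kRJ_k$ and $J_k^*R\Gamma_k^*$ has second moment at most $C_1/N$.

Let $\mathcal C(R)$ be the expectation of $\Gamma_kR\Gamma_k^*$ over $\Gamma_k$. By Wick's formula each entry of $\Gamma_kR\Gamma_k^*-\mathcal C(R)$ has second moment at most $C_1N^{-2}\Tr R^*R\le C_1/N$. It remains to compare $\mathcal C(R)$ with
\[
(Y_kRY_k^*)_{xx'}=\frac1N\sum_{y,y'}\sigma_v\overline{\sigma_{v'}}R_{yy'}\,g_v\overline{g_{v'}},\qquad v=(x,y),\quad v'=(x',y').
\]

Consider first the pairs with $|v-v'|>2r$. Expand $g_v\overline{g_{v'}}$ into products $\delta_{v,t}\overline{\delta_{v',t'}}$. In each of them $t\ne t'$. The terms with $t\prec t'$ add up to
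\[
\frac1N\sum_{y',t'}\overline{\sigma_{v'}\delta_{v',t'}}\,L_{y',t'},\qquad
L_{y',t'}=\sum_{y:\,|v-v'|>2r}\ \sum_{t\prec t'}\sigma_vR_{yy'}\delta_{v,t}.
\]
Each $t$ occurs with at most $2r+1$ values of $y$, so orthogonality gives $\E|L_{y',t'}|^2\le C_1\sum_y|R_{yy'}|^2\le C_1$. The variable $L_{y',t'}$ is known at time $t'^-$. Hence the terms with different $t'$ are orthogonal, and the sum has second moment at most $C_1/N$. The terms with $t'\prec t$ are treated symmetrically.

For the pairs with $v'=v+u$ and $|u|\le2r$ substitute
\[
g_v\overline{g_{v+u}}=\E\gamma_v\overline{\gamma_{v+u}}+q_v^u+e_v^u .
\]
The first term gives exactly $\mathcal C(R)_{xx'}$. The second gives a sum with second moment at most $C_2/N$, again by orthogonality. The third gives the first term on the right of (\ref{eq:forms}), once we bound the trace norm by the sum of the moduli of the entries. This proves (\ref{eq:forms}).

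Now take $R=I$. The pairs with $|v-v'|\le2r$ contribute to $Y_kY_k^*$ a matrix that vanishes for $|x-x'|>2r$ and has entries bounded by $C_1$. Its norm is at most $C_1$, and the same holds for $\mathcal C(I)$. The remaining parts of $Y_kY_k^*$ and $\Gamma_k\Gamma_k^*$ have expected norm at most $C_2N^{-1/2}$. Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:mean}
For every datum,
\[
|\E F(g)|\le C_1\big(\E\,\mathsf e+\sqrt{\ell/n}\,\big)+C_2N^{-1/2}.
\]
\end{lem}

\begin{proof}
To make $\sigma$ separated we set it to zero on at most a fraction $2\ell/n+n/N$ of the rows. By (\ref{eq:HS}), (\ref{eq:res}) and Lemma \ref{lem:cont} this changes $F(g)$ by at most $C_1\sqrt{\ell/n}+C_2N^{-1/2}$. So assume that $\sigma$ is separated. By Lemma \ref{lem:gauss} it suffices to compare the expected resolvents for $g$ and $\gamma$. We do this one strip at a time.

The matrix
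\[
K=D+\sum_{j<k}U_j\Theta U_j^*+\sum_{j>k}V_j\Theta V_j^*
\]
is $\cG^{(k)}$-measurable. Put $G_0=(K-z)^{-1}$, and for $U\in\{U_k,V_k\}$ put $G_U=(K+U\Theta U^*-z)^{-1}$. The Woodbury identity gives
\begin{gather*}
\Tr BG_U=\Tr BG_0-\Tr\big(\Lambda_U\,U^*G_0BG_0U\big),\\
\Lambda_U:=(\Theta+U^*G_0U)^{-1}=\Theta-\Theta U^*G_UU\Theta .
\end{gather*}
In particular $\|\Lambda_U\|\le1+\|U\|^2/\eta$, and
\[
\Lambda_{U_k}-\Lambda_{V_k}=\Lambda_{U_k}(V_k^*G_0V_k-U_k^*G_0U_k)\Lambda_{V_k}.
\]
Therefore, on the event $\|U_k\|+\|V_k\|\le C_1$,
\[
|\Tr B(G_{U_k}-G_{V_k})|\le C_1\sum_{R\in\{G_0,\,G_0BG_0\}}\|U_k^*RU_k-V_k^*RV_k\|_{\mathrm{tr}} .
\]
Off this event the left side is at most $4n/\eta$, because $G_{U_k}-G_{V_k}$ has rank at most $2n$. Apply Lemma \ref{lem:forms} to $\eta G_0$ and $\eta^2G_0BG_0$, sum over $k$ and divide by $N$.
\end{proof}

\subsection{Martingale decomposition of the field}

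We use Kami\'nski's extension of the Rokhlin--Sinai theorem \cite{Kam}. It provides a $\sigma$-algebra $\cF_0\subset\cF$ whose translates $\cF_t=T^{-t}\cF_0$ increase in the lexicographic order and satisfy, modulo null sets,
\begin{equation}\label{eq:perfect}
\bigvee_t\cF_t=\cF,\qquad\bigcap_t\cF_t=\Pi,\qquad\bigcap_y\cF_{(x,y)}=\bigvee_y\cF_{(x-1,y)}.
\end{equation}
Put $P_t=\E[\,\cdot\mid\cF_t]-\E[\,\cdot\mid\cF_{t^-}]$. A function is \emph{elementary of range $r$} if it has the form $g=\sum_{|t|\le r}P_tb$ with $b$ bounded.

\begin{lem}\label{lem:decomp}
For every $f\in L^2$ we have $f^\circ=\sum_tP_tf$ in $L^2$, so $f^\circ$ is an $L^2$ limit of elementary functions. If $g$ is elementary of range $r$, then for some $c$ the field $(g_v)$ is an $(r,c)$-array, and it has $(r,c)$-local covariance both under $\P$ and conditionally on $\Pi$. Finally, $f^\circ$ has a spectral density, which is the $L^1$ limit of the spectral densities of its elementary approximations.
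\end{lem}

\begin{proof}
Let $\mathcal H_x=\bigvee_y\cF_{(x,y)}$. Martingale convergence and the last relation in (\ref{eq:perfect}) give
\[
\sum_yP_{(x,y)}=\E[\,\cdot\mid\mathcal H_x]-\E[\,\cdot\mid\mathcal H_{x-1}].
\]
Summing over $x$ and using the other two relations gives $f^\circ=\sum_tP_tf$. Bounded functions are dense in $L^2$, so the first claim follows.

Next, $g_v=\sum_{|t-v|\le r}P_t(b_v)$, and these increments are bounded. Since $\Pi\subset\cF_t$ for all $t$, they are centered and orthogonal conditionally on $\Pi$ as well. In particular the spectral measure of $g$ has a trigonometric polynomial as its density. The spectral measures of any two functions $g,g'\in L^2$ differ by at most $\|g-g'\|_{L^2}(\|g\|_{L^2}+\|g'\|_{L^2})$ in total variation. This gives the last claim.
\end{proof}

\subsection{Proofs of Proposition \ref{prp:LD} and Theorems \ref{thm:main} and \ref{thm:converse}}

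\begin{proof}[Proof of Proposition \ref{prp:LD}]
The event in question is covered by the four events
\[
\mathcal A=\{\mathsf e\le\varepsilon_1,\ \re(\zeta F(g))>\varepsilon/2\},\qquad\zeta\in\{\pm1,\pm\ii\}.
\]
Suppose that $\P(\mathcal A)\ge e^{-\beta N^2}$ for one of them, and let $\Q=\P(\,\cdot\mid\mathcal A)$. We show that the increments have almost no drift under $\Q$.

Let $(d_t)$ be a finite family of real martingale differences under $\P$ with $|d_t|\le c$. Put $b_t=\E_\Q[d_t\mid\cG_{t^-}]$, choosing versions bounded by $c$. By Hoeffding's lemma the variable $X=c^{-2}\sum_t(b_td_t-b_t^2/2)$ satisfies $\E e^X\le1$. Hence $\E_\Q e^X\le e^{\beta N^2}$, and Jensen's inequality gives
\begin{equation}\label{eq:drift}
\sum_t\E_\Q b_t^2=2c^2\,\E_\Q X\le2c^2\beta N^2 .
\end{equation}

Subtract from every increment of $g$ and $q^u$ its conditional expectation under $\Q$. Under $\Q$ this produces an $(r,2c)$-array $\tilde g$ and $(\ell,2c')$-arrays $\tilde q^u$. Apply (\ref{eq:drift}) to the real and imaginary parts of the increments with a fixed offset $t-v$. We get
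\[
\frac1{N^2}\sum_v\E_\Q\Big(|g_v-\tilde g_v|^2+\sum_u|q^u_v-\tilde q^u_v|^2\Big)\le C_2\beta .
\]
Define $\tilde{\mathsf e}$ from $\tilde g$, $\tilde q^u$ and an independent Gaussian array with the same law as $\gamma$. All the arrays $g,\tilde g,q^u,\tilde q^u$ are bounded, and $\mathsf e\le\varepsilon_1$ on $\mathcal A$. Hence $\E_\Q\tilde{\mathsf e}\le\varepsilon_1+C_2\sqrt\beta$. By (\ref{eq:HS}) and (\ref{eq:res}), also $\E_\Q|F(g)-F(\tilde g)|\le C_2\sqrt\beta$. Lemma \ref{lem:mean}, applied under $\Q$, now yields
\[
\frac\varepsilon2\le|\E_\Q F(g)|\le C_1\varepsilon_1+C_1\sqrt{\ell/n}+C_2\sqrt\beta+C_2N^{-1/2}.
\]
Choose $\varepsilon_1$, $n$, $\beta$ and $N_0$, in this order, so that each term on the right is at most $\varepsilon/10$. This is a contradiction, so each of the four events has probability less than $e^{-\beta N^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
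The expressions in (\ref{eq:main}) are locally uniformly Lipschitz in $z$, so it suffices to treat one $z$. Fix $\varepsilon>0$. By Lemma \ref{lem:decomp} choose an elementary function $g$ with $\E|f^\circ-g|^2\le\varepsilon^2$, and let $r,c$ be its parameters.

Apply the pointwise ergodic theorem over the squares $[N]^2$ to $|f^\circ-g|^2$ and to $\E[|f^\circ-g|^2\mid\Pi]$. Together with (\ref{eq:HS}), (\ref{eq:res}) and Lemma \ref{lem:cont}, it shows that almost surely replacing $f$ by $f^\Pi+g$ changes the upper limit in (\ref{eq:main}) by at most $3\eta^{-2}\varepsilon$. So we may consider $f^\Pi+g$.

Let $\varepsilon_1$ be given by Proposition \ref{prp:LD}. For $|u|\le2r$ define the functions
\[
q^u=\sum_{|t|\le\ell}P_t(g\overline{g_u}),\qquad e^u=g\overline{g_u}-\E[g\overline{g_u}\mid\Pi]-q^u .
\]
By Lemma \ref{lem:decomp}, applied this time to the bounded products $g\overline{g_u}$, we can fix $\ell\ge r$ with $\sum_u\E|e^u|<\varepsilon_1$. By the ergodic theorem, almost surely $\mathsf e\le\varepsilon_1$ for all large $N$.

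Let $\P_\omega$ be a regular conditional probability given $\Pi$. Let $\cG_t\subset\cF_t$ be generated by the countably many increments of $(g_v)$ and $(q^u_v)$ with time index at most $t$. Since $\Pi\subset\cF_{t^-}$, for almost every $\omega$ these increments are martingale differences for $(\cG_t)$ under $\P_\omega$. Under $\P_\omega$ the matrix $D+H_\sigma(f^\Pi)$ is deterministic, and we use it in place of $D$. We take for $\gamma$ the Gaussian array whose real and imaginary parts have the covariance of those of $(g_v)$ under $\P_\omega$. Then $F(g)$ is exactly $\langle B(G-M^\Pi)\rangle$ for the function $f^\Pi+g$.

The constants in Proposition \ref{prp:LD} do not depend on $\omega$. Integrating over $\omega$ and taking a union bound, we get
\[
\P\Big(\mathsf e\le\varepsilon_1,\ \max_{\cD_N}|F(g)|>\varepsilon\Big)\le4|\cD_N|e^{-\beta N^2}.
\]
This is summable in $N$. By the Borel--Cantelli lemma the upper limit in (\ref{eq:main}) is almost surely at most $(1+3\eta^{-2})\varepsilon$. Let $\varepsilon\to0$ along a sequence.
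\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Suppose $f^\Pi\ne0$. Then there is a finite-valued $\Pi$-measurable function $b$ with $|b|\le1$ and $\kappa:=\re\E bf>0$. The pattern $(b_v)_{v\in[N]^2}$ has entropy at most $\varepsilon_N^2N^2$ for some positive $\varepsilon_N\to0$. Let $\mathcal B_N$ be the set of patterns of probability at least $e^{-\varepsilon_NN^2}$. It has at most $e^{\varepsilon_NN^2}$ elements. By Markov's inequality it contains the actual pattern with probability at least $1-\varepsilon_N$.

For large $N$ fix an array of signs $\xi$ such that $X=H(\xi)$ satisfies $\|X\|\le3$. Most sign arrays have this property \cite[Theorem 2.1.22]{AGZ}. Let $\cD_N$ consist of the data $\big((\xi_va_v)_v,\,0,\,X/3\big)$ with $a\in\mathcal B_N$. This sequence is subexponential.

Let $H=H_\sigma(f)$ for the weight given by the actual pattern. The mean ergodic theorem gives
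\[
\langle XH\rangle=\frac2{N^2}\sum_{1\le x<y\le N}\re\,(bf)_{(x,y)}\to\kappa
\]
in probability. Since $|t|^3/(t^2+\eta^2)\le t^2/(2\eta)$,
\[
\re\langle X(H-\ii\eta)^{-1}\rangle=\langle XH(H^2+\eta^2)^{-1}\rangle\ge\eta^{-2}\langle XH\rangle-\tfrac32\eta^{-3}\|H\|_2^2 .
\]
By (\ref{eq:HS}), for a large fixed $\eta$ this exceeds $\kappa/(2\eta^2)$ with probability tending to one. On the other hand, $M=M(\ii\eta;0,\cS_\sigma)$ satisfies $M^*=-M$ for every $\sigma$, because $-M^*$ solves the same equation. So $\re\langle XM\rangle=0$, and $f$ does not obey the ordinary MDE uniformly.

If $\Pi$ is trivial, Theorem \ref{thm:main} is the ordinary MDE. If it is not, apply the above to $f=\mathbf 1_E-\P(E)$ for a nontrivial $E\in\Pi$.
\end{proof}

\section{Limits of the empirical distribution of eigenvalues}

In this section (A) and (B) are assumed. By (\ref{eq:HS}) and the ergodic theorem, almost surely $\|H(f)\|_2$ and $\|H(f^\Pi)\|_2$ are bounded in $N$. In particular $L^{(N)}$ is tight.

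\subsection{Averaging of the conditional covariance}

\begin{lem}\label{lem:cut}
Let $\kappa$ be a bounded function with $\E\kappa=0$. Almost surely
\[
\sup_{|a_x|,|b_y|\le1}\ \frac1{N^2}\Big|\sum_{1\le x<y\le N}\kappa_{(x,y)}a_xb_y\Big|\to0 .
\]
\end{lem}

\begin{proof}
For integers $L,L'$ put
\[
\psi=\sup_{|a_x|,|b_y|\le1}\frac1{LL'}\Big|\sum_{x\le L,\ y\le L'}\kappa_{(x,y)}a_xb_y\Big| .
\]
Average over the translates of the rectangle $[L]\times[L']$ that lie in the triangle. This bounds the quantity in the lemma by $N^{-2}\sum_{v\in[N]^2}\psi_v+O((L+L')/N)$, so its upper limit is almost surely at most $\E\psi$. By the Cauchy--Schwarz inequality
\[
\psi^2\le\frac1{L^2}\sum_{x,x'\le L}\Big|\frac1{L'}\sum_{y\le L'}\kappa_{(x,y)}\overline{\kappa_{(x',y)}}\Big| .
\]
As $L'\to\infty$, the expectation of the right side tends to $L^{-2}\sum_{x,x'}|\E\kappa_{(x-x',0)}\overline\kappa|$, since $T^{(0,1)}$ is ergodic. This tends to $0$ as $L\to\infty$, since $T^{(1,0)}$ is weakly mixing.
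\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
(i) We have to compare two solutions of MDE with the same mean. By Lemma \ref{lem:cont} and the ergodic theorem we may replace $f^\circ$ in both by an elementary function $g$ of some range $r$.

Put $\kappa^u=\E[g\overline{g_u}\mid\Pi]-\E g\overline{g_u}$, and let $\|R\|\le1$. By (\ref{eq:direct}), up to $O(1/N)$ in $\|\cdot\|_2$, the matrix $\cS^\Pi(R)-\cS^\circ(R)$ is a sum over $|u|\le2r$ of matrices supported on one diagonal. Their entries in row $x$ are
\[
\frac1N\sum_{y>x}\kappa^u_{(x,y)}R_{y,y+u_2}\qquad\text{or}\qquad\frac1N\sum_{y<x}\overline{\kappa^u_{(y,x)}}R_{y,y+u_1},
\]
where entries of $R$ with an index outside $[N]$ are read as zero. These numbers are bounded. By Lemma \ref{lem:cut} the average of their moduli over $x$ tends to $0$ almost surely, uniformly in $R$. Thus $\sup_{\|R\|\le1}\|\cS^\Pi(R)-\cS^\circ(R)\|_2\to0$, and Lemma \ref{lem:stab} applies.

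(ii) By (i), the Stieltjes transform of $L^{(N)}$ is almost surely $\langle M(z;0,\cS^\circ)\rangle+o(1)$. Replacing $f$ by an elementary function $g$ changes $\langle M\rangle$ by at most $\sqrt2\,\eta^{-2}\|f-g\|_{L^2}$. For $g$ the limit at $z=\ii\eta$ is given by Lemma \ref{lem:symbol}. As $g\to f$, these limits tend to $\ii\int\mathsf v_\eta$ by Lemmas \ref{lem:decomp} and \ref{lem:vector}. So all limit points of the tight sequence $L^{(N)}$ have the stated Stieltjes transform on the imaginary axis, and this determines them.
\end{proof}

\subsection{Prediction error and logarithmic energy}

\begin{lem}\label{lem:pred}
Every finite linear combination $L$ of $\{f^\circ_v\mid v\prec0\}$ satisfies $\E|f^\circ-L|^2\ge\Delta^2$.
\end{lem}

\begin{proof}
For a finite partition $\alpha$ put $\alpha^-=\bigvee_{v\prec0}T^{-v}\alpha$. The Pinsker formula for $\Z^2$ \cite{Con} gives
\[
\Ent(\alpha\mid\alpha^-\vee\Pi)=\Ent(\alpha\mid\alpha^-)=h(\alpha).
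\]
So $\alpha$ and $\Pi$ are conditionally independent given $\alpha^-$. Let finite partitions $\alpha_j$ increase to the $\sigma$-algebra generated by $f$. If $b$ is $\alpha_i$-measurable and $j\ge i$, then $\E[b\mid\alpha_j^-\vee\Pi]=\E[b\mid\alpha_j^-]$. Letting $j\to\infty$ and then $b\to f$, we get $\E[f\mid\mathcal P\vee\Pi]=\E[f\mid\mathcal P]$. Finally, $f^\circ-L=f-(f^\Pi+L)$, and $f^\Pi+L$ is $\mathcal P\vee\Pi$-measurable.
\end{proof}

The remaining argument compares the entropy of a Gaussian matrix with the volume of the set of matrices that have a given spectrum, as in \cite{Voi,BAG}.

\begin{proof}[Proof of Theorem \ref{thm:energy}]
We may assume $\Delta>0$. Fix a realization of the field for which Theorem \ref{thm:mixing}(i) holds with the datum $(1,0,I)$ and the matrices $A_N=H(f^\Pi)$ are bounded in $\|\cdot\|_2$. Suppose that $L^{(N)}\to\mu$ along a subsequence, to which we restrict $N$.

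Let $\gamma$ be a real stationary Gaussian field with spectral density $\varphi$. It is the moving average of an i.i.d.\ field with the Fourier coefficients of $\sqrt\varphi$, so it is an observable of a system with trivial Pinsker algebra. Apply Theorem \ref{thm:main} to it with $D=A_N$. The resolvent of $A_N+H(\gamma)$ is then approximated by the same matrix $M(z;A_N,\cS^\circ)$ as the resolvent of $H(f)$. Hence the empirical distribution of $A_N+H(\gamma)$ tends to $\mu$. By (\ref{eq:res}) this remains true, in probability, after we add independent $\mathcal N(0,\Delta^2/N)$ diagonal entries. Call the resulting matrix $Z$.

The $d=N(N+1)/2$ entries of $Z$ on and above the diagonal form a Gaussian vector. By Lemma \ref{lem:pred} each of them has conditional variance at least $\Delta^2/N$ given its lexicographic predecessors. So the covariance matrix has determinant at least $(\Delta^2/N)^d$. The quadratic form in the exponent of the density $\pi$ of $Z$, evaluated at $Z$, has the $\chi^2_d$ distribution. Hence for every $\delta>0$, with probability tending to one,
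\begin{equation}\label{eq:density}
\log\pi(Z)\le-\frac d2\log\frac{2\pi e\Delta^2}N+\delta N^2 .
\end{equation}

By Weyl's formula, the image of Lebesgue measure in these $d$ coordinates under the eigenvalue map is $c_N\prod_{i<j}|\lambda_i-\lambda_j|\,\dd\lambda$. To find $c_N$, integrate $e^{-N\Tr K^2/4}$. The integral over matrices is $2^{N/2}(2\pi/N)^{d/2}$, and the integral over eigenvalues is $\exp(-\frac38N^2+o(N^2))$ \cite[Sections 2.5, 2.6]{AGZ}. Therefore
\begin{equation}\label{eq:cN}
\log c_N=\frac d2\log\frac{2\pi e}N+\frac{N^2}8+o(N^2).
\end{equation}

For $0<\varepsilon<1$ put $\Sigma_\varepsilon(\nu)=\iint\log\max(|s-t|,\varepsilon)\,\nu(\dd s)\nu(\dd t)$. This functional is weakly continuous on the measures with second moment at most $C$. Let $\mathcal K$ be the set of real symmetric matrices $K$ with $\|K\|_2^2\le C$ whose empirical distribution $\nu$ satisfies $\Sigma_\varepsilon(\nu)\le\Sigma_\varepsilon(\mu)+\delta$. If $C$ is large, then for large $N$ the event that $Z\in\mathcal K$ and (\ref{eq:density}) holds has probability at least $\frac12$.

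On $\mathcal K$ we have
\[
\prod_{i<j}|\lambda_i-\lambda_j|\le\exp\Big(\frac{N^2}2\big(\Sigma_\varepsilon(\mu)+\delta\big)-\frac N2\log\varepsilon\Big),
\]
and the vector of eigenvalues lies in a ball of volume $e^{O(N)}$. Multiply the resulting bound on the volume of $\mathcal K$ by the bound (\ref{eq:density}) on the density, and use (\ref{eq:cN}). We obtain
\[
\frac12\le\exp\Big(\frac{N^2}2\Big(\Sigma_\varepsilon(\mu)+\frac14-\log\Delta+3\delta\Big)+o(N^2)\Big).
\]
Thus $\Sigma_\varepsilon(\mu)\ge\log\Delta-\frac14-3\delta$. Let $\delta\to0$ and then $\varepsilon\to0$. Since $\mu$ has a finite second moment, monotone convergence gives (\ref{eq:energy}).
\end{proof}

\end{document}
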